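# FRODO: The Exact Bayes Regret of Bilevel Bayesian Optimization on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel optimization, a promising point can be disqualified by a rival lower-level response, and evaluating that rival may be costly at the upper level. The BILBO algorithm makes such evaluations through its conditional reassignment step, but its analysis does not charge for them. We ask when they are worth their cost. We answer in BILBO's model, which has a finite domain, a Gaussian prior and one noisy function evaluation per round. Without lower-level constraints, the optimal Bayes regret is asymptotic to $\Lambda(\frac32\sigma^4T\log^2T)^{1/3}$, where $\sigma^2$ is the noise variance and $\Lambda$ is an explicit functional of the prior. Not knowing the horizon $T$ costs a factor of exactly $3^{1/3}$. An algorithm that does not use the prior comes arbitrarily close to both constants, whereas BILBO can have Bayes regret $\Omega(\sqrt T)$. One lower-level constraint raises the optimal order to $\sqrt T$. We also show that no algorithm satisfies the high-probability bound stated for BILBO at the points it evaluates, and we give the correct order.

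## 1 Introduction

A utility sets a tariff, and its customers then choose their consumption. A plant designer fixes the equipment, and an operator then tunes the process. These are bilevel problems: a leader maximizes $F(x,z)$, while $z$ must maximize the follower's objective $f(x,\cdot)$. When both objectives are noisy blackboxes, evaluations at $(x,z)$ cannot show whether the follower would accept $z$. That depends on the other responses to $x$.

BILBO (Chew et al., 2025) handles this by *conditional reassignment*. It nominates a promising point, but may move the evaluation to a rival response. Its regret proof concerns the nominated point, although the rival may be much worse.

Consider the following example, in which $|\epsilon|$ is small.

| Point | $F$ | $f$ | Regret if $\epsilon<0$ | Regret if $\epsilon>0$ |
|---|---|---|---|---|
| $a=(x_1,z_1)$ | 2 | 0 | 0 | $\epsilon$ |
| $b=(x_1,z_2)$ | 0 | $\epsilon$ | 2 | 1 |
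| response to $x_2$ | 1 | | 1 | 0 |

Staying at $a$ is always cheap. Leaving it safely requires strong evidence that $\epsilon>0$, and that evidence must be bought at $b$. *When should a learner buy it, and what does bilevel optimization cost when this decision is made optimally?*

**Contributions.** We answer these questions for every nondegenerate Gaussian prior on a finite domain.

- We determine the optimal Bayes regret, including its leading constant, when all constraints are at the upper level (Theorem 4.2). To first order, a gap $\epsilon$ should be verified at a rival of regret $\Delta$ exactly when $T\epsilon^3>\frac23\sigma^2\Delta\log T$.
- We show that an unknown horizon multiplies the optimal constant by $3^{1/3}$ (Theorem 4.3).
- We find the optimal high-probability regret up to logarithms (Theorem 4.4 and Proposition 4.5), and the optimal order of the Bayes regret with lower-level constraints (Theorem 4.6).

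Appendix A lists the notation, and Appendix B contains the proofs.

## 2 Related Work

**Bilevel Bayesian optimization.** We take the model and the definition of regret from Chew et al. (2025). Their $\tilde O(\sqrt T)$ bound is the best earlier guarantee we know for this model, and Section 4.4 discusses its scope. Ekmekcioglu et al. (2024) and Kanayama et al. (2025) propose other acquisition rules for two blackbox levels and assess them empirically.

**Learning under incentive constraints.** Bai et al. (2021) show that near-ties of the follower obstruct learning a Stackelberg value. Bernasconi et al. (2022) obtain worst-case $T^{2/3}$ rates for persuasion. Donahue et al. (2024) do so for decentralized Stackelberg games, using instances much like the table above. These works identify the cost of evaluating a rival. They use other benchmarks and choose the hard instance as a function of $T$. We keep the prior fixed, which changes the rate.

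**Bayes regret and sequential testing.** For single-level bandits, Lai (1987) found that the optimal Bayes regret is asymptotic to a constant times $\log^2T$, where the constant is an integral over ties. Atsidakou et al. (2023) give finite-time upper bounds. Theorem 4.2 is a bilevel counterpart of Lai's law.

Cube-root scaling is classical for testing the sign of a mean under linear loss (Breakwell and Chernoff, 1964; Chernoff, 1965). Here one error has linear loss and the other has constant loss. This asymmetry produces the logarithm and a closed-form constant.

**Borrowed techniques.** We use a pilot sample followed by a tuned test (Kiefer and Sacks, 1963), optimism for constraints (Xu et al., 2023), and stopping boundaries like those of Lai (1988). Our lower bound reduces the problem to a family of rent-or-buy decisions (Karlin et al., 1994).

## 3 Preliminaries

**Bilevel optimization.** The domain is a finite set $\mathcal X\times\mathcal Z$ with $|\mathcal X|,|\mathcal Z|\ge2$. The unknown functions are $\mathcal F=\{F,f\}\cup\mathcal C_{\rm up}\cup\mathcal C_{\rm lo}$, and a constraint $c$ holds at $a$ if $c(a)\ge0$.

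A *response* is a point $(x,z^*(x))$ that maximizes $f(x,\cdot)$ subject to $\mathcal C_{\rm lo}$. The *solution* $a^*$ maximizes $F$ among responses satisfying $\mathcal C_{\rm up}$.

**Prior and observations.** Let $\theta\in\mathbb R^N$, with $N=|\mathcal F||\mathcal X||\mathcal Z|$, list all function values. We assume that $\theta$ is Gaussian with nonsingular covariance. This includes independent Gaussian processes (GPs) with squared exponential or Matérn kernels.

In round $t$, a policy selects a point $a_t$ and one function. It observes that value with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known. Our lower bounds for general policies also hold if every function is observed at $a_t$.

**Regrets.** For $a=(x,z)$, put
$$g(a)=f(x,z^*(x))-f(a),\qquad v(a)=\max\Big\{0,\ F(a^*)-F(a),\ \max_{c\in\mathcal C_{\rm up}\cup\mathcal C_{\rm lo}}(-c(a))\Big\}.$$
The regret of $a$ is $r(a)=\max\{g(a),v(a)\}$, and $R_T=\sum_{t\le T}r(a_t)$. We set $g(a)=0$ if $x$ has no response, and we charge no regret on instances without a solution.

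The *Bayes regret* $\mathbb ER_T$ averages over the prior as well as the noise. We write $\mathbb E_\theta$ and $\mathbb P_\theta$ for a fixed instance. Constants may depend on the prior, the domain and $\sigma$.

**Contrasts.** A *contrast* is one of the linear forms $F(a)-F(a')$ with $a\ne a'$, $f(x,z)-f(x,z')$ with $z\ne z'$, or $c(a)$. Each is counted once up to sign. Let $\rho\le\rho_2$ be the two smallest absolute values of contrasts, and let $M=1+2\|\theta\|_\infty$. Almost surely $\rho>0$, in which case a solution, if it exists, is the only point of zero regret.

**Lemma 3.1.**

1. *The signs of the contrasts determine the responses, the solution, and the points where $g$ or $v$ is positive.*
2. *We have $r\le M$. A positive value of $g$ is the absolute value of a contrast of $f$. A positive value of $v$ is the absolute value of a contrast of another function.*
3. *For all $u,u'>0$, we have $\mathbb E[M\mathbf 1\{\rho\le u\}]\le Cu$ and $\mathbb E[M\mathbf 1\{\rho\le u,\rho_2\le u'\}]\le Cuu'$.*

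**BILBO.** Suppose $\mathcal C_{\rm lo}=\emptyset$ and the functions are independent GPs with variances at most one. BILBO uses intervals extending $\beta_t^{1/2}$ posterior standard deviations on either side of the posterior mean, where $\beta_t=2\log(Nt^2\pi^2/(6\delta))$. Let $\bar z(x)$ maximize the upper bound on $f(x,\cdot)$.

A point $(x,z)$ is trusted if its constraint upper bounds are nonnegative and its upper bound on $f$ reaches the lower bound at $(x,\bar z(x))$. BILBO nominates the trusted point with the largest upper bound on $F$.

Each function is scored by its interval width at the nominated point. For $f$, the width at $(x,\bar z(x))$ is added when this is a different point. The function with the largest score $\bar r_t$ is queried. A query of $f$ is reassigned to $(x,\bar z(x))$ if the interval there is wider.

We use three facts from Lemmas 4.6 and C.4 and Appendices C.3–C.4 of Chew et al. (2025). With probability at least $1-\delta$, all intervals cover the truth. In that case, if a solution exists,
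$$r(\text{nominated point})\le\bar r_t,\qquad g(a_t)\le\bar r_t,\qquad\sum_{t\le T}\bar r_t^2\le\Gamma:=\frac{32|\mathcal F|\beta_T\max_h\gamma_{h,T}}{\log(1+\sigma^{-2})}.\tag{3.1}$$
Here $\gamma_{h,T}$ is the maximum information gain of $h$. On a fixed finite domain, $\Gamma=O(\log T\log(T/\delta))$.

## 4 Follower refutation on demand

Our algorithm, *Follower Refutation On Demand Only* (FRODO), tolerates a slightly suboptimal response unless refuting it is cheaper. Sections 4.1–4.3 assume $\mathcal C_{\rm lo}=\emptyset$.

### 4.1 Decoys and witnesses

On an instance with a solution, call $a$ a *decoy* if $v(a)=0<g(a)$. Only the follower objects to a decoy.

For $a=(x,z)$, the *witness* $b_a$ maximizes $f$ over the points $(x,z')$ with $z'\ne z$. The *gap* is $\epsilon_a=f(b_a)-f(a)$. Let $\theta_{-a}$ contain every coordinate except $f(a)$. While $\epsilon_a>0$, changing $f(a)$ changes neither the responses nor the solution. Hence $\Delta_a$ below is a function of $\theta_{-a}$.

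**Definition 4.1 (Refutation constant).** Let $\Delta_a$ be the value of $r(b_a)$ for $\epsilon_a>0$ if $a$ is then a decoy, and zero otherwise. Let $p_a$ be the conditional density of $\epsilon_a$ given $\theta_{-a}$. Define
$$\Lambda=\sum_a\mathbb E\big[p_a(0)\,\Delta_a^{2/3}\big].$$

Each $p_a$ is a Gaussian density with deterministic variance, so it is uniformly bounded and $\Lambda<\infty$. Also $\Lambda>0$. Indeed, $\Delta_a>0$ whenever all constraints hold, $a$ has the largest value of $F$, and the other points with the same $x$ have the smallest values.

### 4.2 Algorithm

The following heuristic explains the design. Tolerating a decoy costs $T\epsilon$. Refuting it with error probability $q$ takes about $2\sigma^2\epsilon^{-2}\log(1/q)$ evaluations of the witness, each costing $\Delta$. Evaluations of the decoy itself are almost free.

Both costs are roughly $T^{2/3}$ at the critical gap. A false refutation costs order $T$, so $q$ should be about $T^{-1/3}$. Integrating the cheaper option over the gap gives
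$$\int_0^\infty\min\Big\{T\epsilon,\frac{2\sigma^2\Delta\log T}{3\epsilon^2}\Big\}\,d\epsilon=\Delta^{2/3}\big(\tfrac32\sigma^4T\log^2T\big)^{1/3}.$$

To state the algorithm, rescale the observations so that $\sigma=1$. Fix $\eta\in(0,1)$ with $1/\eta$ an integer. FRODO runs in stages, each identified by its last round $\tau$.

- With a known horizon, there is one stage, $\tau=T$, and we set $\lambda=1$.
- Otherwise, the stages end at $\lceil3(1+\eta)^k\rceil$ for $k\ge0$, and we set $\lambda=3$.

A stage is interrupted when its rounds run out. Its parameters are
$$L_\tau=\log\tau,\quad s_\tau=(L_\tau/\tau)^{1/3},\quad n_\tau=\lceil L_\tau^{1/2}s_\tau^{-2}\rceil,\quad w(n)=\sqrt{6L_\tau/n},\quad w_\tau=w(n_\tau).$$
Thus $w_\tau$ is of order $L_\tau^{1/4}s_\tau$. Hats denote quantities computed for the estimated instance $\hat\theta$.

**Algorithm 1: One stage of FRODO**

1. **Screen.** For $n=1,\dots,n_\tau$, observe every coordinate once more, and let $\hat\theta$ average these $n$ passes. If every contrast of $\hat\theta$ exceeds $2w(n)$ in absolute value, evaluate its solution until the stage ends.
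2. **Trust.** Set $\mathcal P=\{a:\hat g(a)\le2w_\tau\}$.
3. **Refute.** Consider each decoy $a\in\mathcal P$ of $\hat\theta$, with estimated witness $b$. Test it if
$$\lambda\tau\hat\epsilon_a^3\ge\tfrac23(\hat\Delta_a+\eta)L_\tau.\tag{4.1}$$
Put $m=\lceil\frac23(1+\eta)^3L_\tau/\hat\epsilon_a^2\rceil$. Each ordered pair $(a,b)$ has its own record of observations, kept across stages and extended only as needed. The test statistic is the mean of the first $m$ recorded observations of $f(b)$ minus the mean of the first $m/\eta$ recorded observations of $f(a)$. Remove $a$ from $\mathcal P$ if the statistic is at least $\hat\epsilon_a/(1+\eta)$.
4. **Optimize.** Repeatedly select the point with the largest upper bound on $F$, among points of $\mathcal P$ whose constraint upper bounds are nonnegative. Observe each function there once. After $n$ selections of a point in this step, its upper bounds are the sample means plus $w(n)$. They are infinite for $n=0$.

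If a required point does not exist, any point is used.

### 4.3 Regret bound

**Theorem 4.2 (Known horizon).** *If $\mathcal C_{\rm lo}=\emptyset$, then*
$$\lim_{T\to\infty}\ \inf_{\text{policies}}\frac{\mathbb ER_T}{(\sigma^4T\log^2T)^{1/3}}=\Big(\frac32\Big)^{1/3}\Lambda.$$

**Theorem 4.3 (Unknown horizon).** *If $\mathcal C_{\rm lo}=\emptyset$, then, over policies that do not depend on $T$,*
$$\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac{\mathbb ER_T}{(\sigma^4T\log^2T)^{1/3}}=\Big(\frac92\Big)^{1/3}\Lambda.$$

FRODO approaches these constants as $\eta\downarrow0$. Appendix B.2 proves the upper bounds, and Appendix B.3 proves the lower bounds, which allow randomized policies.

The choice $\lambda=3$ has a simple meaning. A learner without a horizon should tolerate a decoy until it has lost one third of the cost of refuting it.

### 4.4 Confidence levels and lower-level constraints

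Near-ties also determine how the regret depends on the confidence level.

**Theorem 4.4.** *Let $\alpha=2/3$ if $\mathcal C_{\rm lo}=\emptyset$, and $\alpha=1$ otherwise. There is $c_0\in(0,1)$ such that, for every policy, every $T\ge1$ and every $\delta\in(0,c_0]$,*
$$\mathbb P\big(R_T\ge c_0\min\{\delta^{-2},T^\alpha\}\big)>\delta.$$

Theorem 4.9 of Chew et al. (2025) states $R_T\le\sqrt{T\Gamma}$ with probability at least $1-\delta$. For $\delta=1/T$ this is $O(\sqrt T\log T)$, so no policy satisfies it at evaluated points.

When $\mathcal C_{\rm lo}=\emptyset$, their bound is correct for nominated points. With lower-level constraints it fails for those too, as Appendix B.4 shows. Their Lemma C.2 uses $f(x^*,z^*)\ge f(x^*,\bar z(x^*))$, which need not hold when $\bar z(x^*)$ is infeasible.

A stopping rule gives a valid bound at evaluated points.

**Proposition 4.5.** *In the setting of (3.1), run BILBO until $\bar r_t\le(\Gamma/T)^{1/3}$, and evaluate the point nominated in that round from then on. With probability at least $1-\delta$,*
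$$R_T\le2M\min\{\Gamma/\rho^2,\ \Gamma^{1/3}T^{2/3}\}.$$

Since $\mathbb P(\rho\le u)\le Cu$ and $M$ has Gaussian tails, this matches Theorem 4.4 up to logarithms.

With lower-level constraints, a barely feasible rival can be far better for the follower. Staying at the leader's preferred point is then no longer cheap.

**Theorem 4.6.** *If $\mathcal C_{\rm lo}\ne\emptyset$, the optimal Bayes regret is $\Theta(\sqrt T)$. Moreover, for each $T$ and $\delta$, some policy has $R_T\le CM\min\{\delta^{-2},T\}$ with probability at least $1-\delta$.*

These three results are proved in Appendices B.4–B.6.

## 5 Examples

The following examples have no constraints and are proved in Appendix B.7. The first shows how the kernel enters the leading term.

**Proposition 5.1.** *Let $n=|\mathcal X|$, and let $Y,Y_1,Y_2,\dots$ be independent standard normal variables.*

1. *If the coordinates of $\theta$ are independent standard normals, then*
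$$\Lambda=\mathbb E\Big[\max_{i\le|\mathcal Z|}Y_i\Big]\ \mathbb E\big[(Y_{(2)}-Y)_+^{2/3}\big],$$
*where $Y_{(2)}$ is the second largest of $Y_1,\dots,Y_n$. For fixed $\mathcal Z$, this is $\Theta((\log n)^{1/3})$.*
2. *Let $\mathcal X=\{1/n,\dots,1\}$ and $\mathcal Z=\{0,1\}$. If $F$ and $f$ are independent centered GPs with a fixed squared exponential kernel, then $\Lambda=\Theta(n)$.*

Smoothness can therefore make the leading constant much larger. Intuitively, a smooth objective draws the leader toward the place where the follower switches, and a fine grid offers a near-tie there.

The second example shows that BILBO itself misses the optimal rate.

**Proposition 5.2.** *Take $|\mathcal X|=|\mathcal Z|=2$, independent standard normal values, $\sigma=1$ and no initial data. If $\log(1/\delta)=O(\log T)$, then BILBO has Bayes regret $\Omega(\sqrt T)$.*

## 6 Future Work

Theorems 4.2 and 4.3 fix the domain and let $T$ grow. Our error terms decay slowly, and FRODO ignores correlations when screening, so we make no claim about its performance on small budgets. Placing rule (4.1) inside a GP-based method is a natural next step.

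We have not determined the regret when the grid is refined with $T$, or the leading constant in Theorem 4.6.

## 7 Conclusion

Without lower-level constraints, the entire leading term of the optimal Bayes regret comes from choosing between tolerating a decoy and evaluating its witness. A cubic threshold makes this choice optimally and gives regret of order $T^{1/3}\log^{2/3}T$. An unknown horizon changes the constant by $3^{1/3}$, and a lower-level constraint changes the order to $\sqrt T$.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $g,\ v,\ r$ | Lower-level objective regret, the other regret components, and their maximum |
| $\rho,\ \rho_2$ | Two smallest absolute contrasts |
| $M$ | Bound on the regret of one round |
| $b_a,\ \epsilon_a,\ \Delta_a$ | Witness, gap and witness cost of $a$ |
| $L,\ s$ | $\log T$ and $(L/T)^{1/3}$ |
| $\psi_T$ | $(T\log^2T)^{1/3}=Ts^2=L/s$ |
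| $N_a(t)$ | Number of evaluations at $a$ in the first $t$ rounds |

## B Proofs

Dividing $\theta$ by $\sigma$ divides the regret by $\sigma$ and multiplies $\Lambda$ by $\sigma^{1/3}$. We therefore take $\sigma=1$, except in Appendix B.5, which uses only (3.1).

### B.1 Proof of Lemma 3.1

Parts 1 and 2 follow from the definitions.

For part 3, two distinct contrasts are linearly independent, so they have a joint Gaussian density. The conditional mean of $M$ grows at most linearly in their values, so its product with this density is bounded. Integrate over $[-u,u]\times[-u',u']$ and sum over ordered pairs of contrasts. The bound for one contrast follows in the same way. ∎

### B.2 Upper bounds in Theorems 4.2 and 4.3

Constants here may depend on $\eta$. Generate all noise in advance, in independent streams. There is one stream for each coordinate in Step 1 of each stage, one for each coordinate in Step 4 of each stage, and two for each record.

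The estimate $\hat\theta_\tau$ after $n_\tau$ passes, and the tests it prescribes, are then defined even if they are never used. Given $\theta$ and $\hat\theta_\tau$, a prescribed test statistic is Gaussian with
$$\text{mean }f(b)-f(a),\qquad\text{variance }\frac{1+\eta}{m}\le\frac{3\hat\epsilon_a^2}{2(1+\eta)^2L_\tau}.\tag{B.1}$$

Let $\mathcal G_\tau$ be the event that, in every stream of Steps 1 and 4 of stage $\tau$, the first $n$ noise values have a mean in $[-w(n),w(n)]$ for all $n\le\tau$. This event is independent of $\theta$ and fails with probability at most $4N\tau^{-2}$.

Call a stage *regular* if $a^*$ exists, $\mathcal G_\tau$ holds, Step 2 is reached, and $a^*$ is not removed. In a regular stage, let $Q_\tau$ be the regret of Step 3 plus the regret of Step 4 at points with $g>v$. Otherwise set $Q_\tau=0$.

**Lemma B.1.** *The expected regret of stage $\tau$ is at most $\mathbb EQ_\tau+O(\psi_\tau L_\tau^{-1/12})$. Moreover,*
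$$Q_\tau\le CM\tau w_\tau\mathbf 1\{\rho\le4w_\tau\}.\tag{B.2}$$

*Proof.* Failure of $\mathcal G_\tau$ contributes $O(1)$. Assume from now on that it holds and that $a^*$ exists.

*Screening.* After $n$ passes, every contrast is estimated within $2w(n)$. A commitment therefore incurs no regret, and the stage fails to commit at pass $n$ only if $\rho\le4w(n)$. By Lemma 3.1, the expected cost of screening is at most
$$N\,\mathbb E\Big[M+M\sum_{n\le n_\tau}\mathbf 1\{\rho\le4w(n)\}\Big]=O(\sqrt{L_\tau n_\tau})=O(\psi_\tau L_\tau^{-1/4}).$$
If Step 2 is reached, then $\rho\le4w_\tau$. Since $|\hat g-g|\le2w_\tau$, the set $\mathcal P$ initially contains $a^*$, and $g\le4w_\tau$ on $\mathcal P$.

*False refutation.* For $a=a^*$, the mean in (B.1) is nonpositive. Given $\theta$, removal of $a^*$ thus has probability at most $e^{-L_\tau/3}$. Its contribution is at most
$$\tau^{2/3}\,\mathbb E[M\mathbf 1\{\rho\le4w_\tau\}]=O(\psi_\tau L_\tau^{-1/12}).$$

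*Optimization.* In a regular stage, $a^*$ is always eligible in Step 4. A point selected $n\ge1$ times is therefore selected again only if $v(a)\le2w(n)$. Positive values of $v$ are at least $\rho$. Hence the sum of $v$ over this step is at most
$$N\Big(M+\sum_{n\le\tau}2w(n)\mathbf 1\{\rho\le2w(n)\}\Big),$$
which has expectation $O(L_\tau^2)$. All remaining regret belongs to $Q_\tau$.

*The bound (B.2).* Rule (4.1) implies $\hat\epsilon_a\ge s_\tau/C$. Step 3 therefore takes at most $CL_\tau/s_\tau^2=C\tau s_\tau=O(\tau w_\tau)$ rounds, each costing at most $M$. Each round of Step 4 counted in $Q_\tau$ costs at most $4w_\tau$. ∎

**Main proof.** Stages that meet the first $T$ rounds have $\tau\le(1+\eta)T+1$. Their endpoints grow geometrically, so the error terms of Lemma B.1 sum to $o(\psi_T)$.

By (B.2), $\mathbb EQ_\tau=O(\psi_\tau L_\tau^{1/2})$. Stages with $\tau\le T/L^3$ thus contribute $O(\psi_TL^{-1/2})$. Call the others *late*. There are $O(\log L)$ late stages, and $L_\tau/L\to1$ uniformly over them.

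Let $\mathcal E$ be the event on which the following hold:

- (a) $\rho_2>T^{-1/6}$.
- (b) $\|\hat\theta_\tau-\theta\|_\infty\le s_\tau L^{-1/8}$ in every late stage.
- (c) Every test statistic prescribed in a late stage is within $\eta\hat\epsilon_a/4$ of its mean.

By Gaussian tail bounds and (B.1), the probability given $\theta$ that (b) or (c) fails is at most $C\exp(-L^{1/4}/C)$. Lemma 3.1 and (B.2) then give
$$\sum_{\tau\text{ late}}\mathbb E[Q_\tau\mathbf 1_{\mathcal E^c}]\le C\psi_TL^{1/2}\big(T^{-1/6}+e^{-L^{1/4}/C}\big)=o(\psi_T).$$

Now work on $\mathcal E$, in a regular late stage, with $T$ large. Since $\rho\le4w_\tau=o(T^{-1/6})$, exactly one contrast has absolute value at most $T^{-1/6}$. Call it *small*. By (b), $\hat\theta_\tau$ gives every other contrast the correct sign. Put
$$\kappa_a=\tfrac23(\Delta_a+\eta),\qquad u=\epsilon_a/s,\qquad\omega=(1+\eta)^4.$$
All $o(1)$ terms below are uniform.

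*Cost of refutation.* Suppose $a$ is tested against $b$. Then $s_\tau/C\le\hat\epsilon_a\le2w_\tau$, and (b) gives $f(b)-f(a)=(1+o(1))\hat\epsilon_a$. This is the small contrast, and its estimated sign is also correct.

Hence $a$ is a true decoy, $b=b_a$, and $\hat\Delta_a=\Delta_a+o(1)$. Rule (4.1) now implies $\lambda\omega u^3\ge\kappa_a$. By (c) and $1/(1+\eta)\le1-\eta/2$, a completed test removes $a$.

Records are reused, so all tests of $a$ in regular late stages together cost at most
$$\big(\max_\tau m\big)(\Delta_a+\epsilon_a/\eta)\le\omega\kappa_aL/\epsilon_a^2=Ts\,\omega\kappa_a/u^2.$$
Here we used $\epsilon_a\le\eta^2$, which holds for large $T$.

*Cost of toleration.* Suppose Step 4 selects $a$ with $g(a)>v(a)$. Then $g(a)\le4w_\tau$ is the small contrast. Part 2 of Lemma 3.1 forces $v(a)=0$, so $a$ is a decoy. It was not tested in this stage, since a test would have removed it.

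We claim that $\lambda\tau\epsilon_a^3\le\omega\kappa_aL$. If $\epsilon_a\le s_\tau L^{-1/16}$, the left side is $o(L)$. Otherwise, all estimated signs are correct, $\hat\epsilon_a=(1+o(1))\epsilon_a$ and $\hat\Delta_a=\Delta_a+o(1)$. The claim then follows from the failure of (4.1).

Thus these selections occur only in stages with $\tau\le\omega T\kappa_a/(\lambda u^3)$, and each of their rounds costs $su$.

*Integration.* We have shown that, on $\mathcal E$,
$$\sum_{\tau\text{ late}}Q_\tau\le Ts\sum_{a:\,\epsilon_a>0}H_\lambda(\epsilon_a/s,\kappa_a),$$
where
$$H_\lambda(u,\kappa)=\frac{\omega\kappa}{u^2}\mathbf 1\{\lambda\omega u^3\ge\kappa\}+\begin{cases}u\,\mathbf 1\{u^3\le\omega\kappa\},&\lambda=1,\\ \omega u\min\{1,\kappa/(3u^3)\},&\lambda=3.\end{cases}$$
Direct integration gives $\int_0^\infty H_\lambda(u,\kappa)\,du=A_\lambda(\omega)\kappa^{2/3}$. The function $A_\lambda$ is continuous, with $A_1(1)=\frac32$ and $A_3(1)=\frac32\,3^{1/3}$.

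Condition on $\theta_{-a}$ and substitute $\epsilon_a=su$. Since $p_a$ is uniformly bounded, dominated convergence yields
$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{\psi_T}\le A_\lambda(\omega)\sum_a\mathbb E\big[p_a(0)\kappa_a^{2/3}\big].$$
As $\eta\downarrow0$, the right side tends to $(3\lambda/2)^{1/3}\Lambda$ for $\lambda\in\{1,3\}$. ∎

### B.3 Lower bounds in Theorems 4.2 and 4.3

We use the standard change-of-measure inequality (Garivier et al., 2019). If $\theta$ and $\theta'$ differ only in $f(b)$, by an amount $d$, then every event $\mathcal E$ determined by the first $t$ rounds satisfies
$$\tfrac12d^2\,\mathbb E_\theta N_b(t)\ge\mathbb P_\theta(\mathcal E)\log\frac1{\mathbb P_{\theta'}(\mathcal E)}-\log2.\tag{B.3}$$

Fix an integer $J\ge1$ and a number $K>1$, on which constants may now depend. Let $U_a$ be the event that $\Delta_a>0$, $\|\theta_{-a}\|_\infty\le K$, and all contrasts not involving $f(a)$ have absolute value at least $1/K$. As $K\to\infty$, it increases to $\{\Delta_a>0\}$ up to a null set. Define
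$$W_a=U_a\cap\{s/K\le\epsilon_a\le Ks\}.$$
For large $T$, the only contrast on $W_a$ of absolute value below $1/(2K)$ is $f(b_a)-f(a)$. This contrast and its sign identify $a$, so the sets $W_a$ are disjoint.

**Lemma B.2 (Reduction to rent-or-buy).** *Consider a sequence of policies with $\mathbb ER_{JT}=O(\psi_T)$. For each $a$, there is a random variable $\xi\in(0,\infty]$ such that*
$$\mathbb E_\theta R_{\lfloor yT\rfloor}\ge Ts\Big(\mathbb E_\theta\Big[u\min\{y,\xi\}+\frac{\kappa}{u^2}\mathbf 1\{\xi\le y\}\Big]-o(1)\Big),\tag{B.4}$$
*where $u=\epsilon_a/s$ and $\kappa=\frac23\Delta_a$. This holds uniformly over $y\in[1,J]$ and over $\theta\in W_a$ outside a set of prior probability $o(s)$.*

*Proof.* Let $S$ be the first round by which $\lceil T/L\rceil$ evaluations have been made away from $a$. Set $S=\infty$ if this does not happen by round $JT$, and put $\xi=S/T$.

For $\theta\in W_a$, let $b=b_a$, and obtain $\theta'$ by lowering $f(b)$ by $(1+1/L)\epsilon_a$. For large $T$, only the contrast $f(b)-f(a)$ changes sign, and all others stay above $1/(2K)$ in absolute value. Thus $a$ replaces $b$ as a response. Since $a$ was a decoy, it is now the solution.

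Under $\theta'$, every other point has regret at least $1/(2K)$. For points other than $b$, this follows from Lemma 3.1, because the small contrast occurs only as $g(b)$. For $b$, the optimal value has increased, so $v(b)$ is at least the original $\Delta_a\ge1/K$. Consequently,
$$q(\theta):=\mathbb P_{\theta'}(S\le JT)\le\frac{2KL}{T}\,\mathbb E_{\theta'}R_{JT}.$$

For each fixed $b$, the map $\theta\mapsto\theta'$ is linear with determinant $-1/L$. Both instances lie in a fixed bounded set, where ratios of prior densities are bounded. Changing variables and summing over $b$ gives
$$\mathbb E[q\mathbf 1_{W_a}]\le\frac{CL^2}{T}\,\mathbb ER_{JT}=O(L^2s^2).$$
By Markov's inequality, $q\le L^3s$ on $W_a$ outside a set of probability $O(s/L)$. For these instances, $\log(1/q)\ge L/3-O(\log L)$.

Apply (B.3) to $\{S\le t\}$ with $t\le JT$. It gives
$$\mathbb E_\theta N_b(t)\ge\frac{2L}{3\epsilon_a^2}\big(\mathbb P_\theta(S\le t)-o(1)\big).$$
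By the definition of $S$, we also have $N_a(t)\ge\min\{t,S\}-\lceil T/L\rceil$. Substitute both bounds into $R_t\ge\epsilon_aN_a(t)+\Delta_aN_b(t)$, and use $L/s^2=Ts$. ∎

**Known horizon.** Choose policies whose Bayes regret is within one of the infimum. By Appendix B.2, they satisfy the hypothesis of Lemma B.2 with $J=1$.

For $y=1$, the expression inside the expectation on the right of (B.4) is at least $\min\{u,\kappa/u^2\}$. Integrating over the disjoint sets $W_a$ gives
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\psi_T}\ge\sum_a\mathbb E\Big[\mathbf 1_{U_a}p_a(0)\int_{1/K}^K\min\Big\{u,\frac{2\Delta_a}{3u^2}\Big\}\,du\Big].$$
The exceptional sets are negligible because the integrand is bounded. As $K\to\infty$, the right side increases to $(3/2)^{1/3}\Lambda$. ∎

**Unknown horizon.** Fix a policy with $A=\limsup_t\mathbb ER_t/\psi_t<\infty$. Uniformly over $y\in[1,J]$,
$$\mathbb ER_{\lfloor yT\rfloor}\le(A+o(1))\,y^{1/3}\psi_T.$$
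Multiply (B.4) by $y^{-4/3}$, and integrate over $y\in[1,J]$ and over the sets $W_a$. The variable $\xi$ does not depend on $y$. Letting $T\to\infty$ and then $K\to\infty$ therefore gives
$$A\log J\ge\sum_a\mathbb E\Big[p_a(0)\int_0^\infty I_J\big(u,\tfrac23\Delta_a\big)\,du\Big],\tag{B.5}$$
where
$$I_J(u,\kappa)=\inf_{\xi\in(0,\infty]}\int_1^Jy^{-4/3}\Big(u\min\{y,\xi\}+\frac\kappa{u^2}\mathbf 1\{\xi\le y\}\Big)dy.$$
Note that $I_J(u,0)=0$. For $\kappa>0$, rescaling $y$ and $\xi$ by $\kappa/u^3$ gives
$$I_J(u,\kappa)=\frac{\kappa^{2/3}}u\,\Phi\Big(\frac{u^3}\kappa,\frac{Ju^3}\kappa\Big),\qquad\Phi(y_0,y_1)=\inf_\xi\int_{y_0}^{y_1}\frac{\min\{y,\xi\}+\mathbf 1\{\xi\le y\}}{y^{4/3}}\,dy.$$

Fix $B>1$ and take $J>B^2$. The interval $[u^3/\kappa,Ju^3/\kappa]$ contains $[1/B,B]$ on a set of $u$ whose measure under $du/u$ is $\frac13\log(J/B^2)$. Dividing (B.5) by $\log J$ and letting $J\to\infty$ yields
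$$A\ge\tfrac13\,\Phi(1/B,B)\,(2/3)^{2/3}\Lambda.\tag{B.6}$$

It remains to let $B\to\infty$. Taken over $(0,\infty)$, the integral defining $\Phi$ equals $\frac92\xi^{2/3}+3\xi^{-1/3}$. Its minimum is $\frac92\,3^{1/3}$, attained at $\xi=1/3$. For the integral over $[1/B,B]$ there are three cases.

- If $1/B\le\xi\le B^{1/6}$, truncation removes $\frac32B^{-2/3}+3(\xi+1)B^{-1/3}=o(1)$.
- If $\xi<1/B$, the integral is at least $\int_{1/B}^1y^{-4/3}dy$, which tends to infinity.
- If $\xi>B^{1/6}$, it is at least $\int_1^{B^{1/6}}y^{-1/3}dy$, which tends to infinity.

Hence $\Phi(1/B,B)\to\frac92\,3^{1/3}$, and (B.6) gives $A\ge(9/2)^{1/3}\Lambda$. ∎

### B.4 Proof of Theorem 4.4

Fix distinct points $a,b$ with the same $x$, and let $T^{-\alpha/2}/8\le d\le1/8$. Consider the instances $\theta$ with the following values, where $\epsilon\in[d,2d]$.

- $F(a)\in[2,3]$, and $F\in[0,1]$ elsewhere.
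- $f(a)\in[2,3]$, and $f\in[0,1]$ outside $\{a,b\}$.
- If $\mathcal C_{\rm lo}=\emptyset$, then $f(b)=f(a)+\epsilon$. Otherwise $f(b)\in[4,5]$, and $c(b)=\epsilon$ for one fixed $c\in\mathcal C_{\rm lo}$.
- All other constraint values lie in $[1,2]$.

Obtain $\theta'$ by replacing $\epsilon$ with $-\epsilon$. Under $\theta'$, the solution is $a$ and every other point has regret at least one. Under $\theta$, we have $r(a)\ge d$ if $\mathcal C_{\rm lo}=\emptyset$, and $r(a)\ge1$ otherwise.

Put $n=\lceil1/(128d^2)\rceil$, so that $n\le1/(64d^2)$ and $n-1\le T/2$. Let $\mathcal E$ be the event that fewer than $n$ evaluations are made away from $a$. It depends on at most the first $n$ observations of the altered coordinate. Their laws under $\theta$ and $\theta'$ have Kullback–Leibler divergence at most $8nd^2\le1/8$. Pinsker's inequality gives
$$\mathbb P_\theta(\mathcal E)+\mathbb P_{\theta'}(\mathcal E^c)\ge3/4.$$
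On $\mathcal E$, the regret under $\theta$ is at least $Tr(a)/2$. On $\mathcal E^c$, the regret under $\theta'$ is at least $n$. Both are at least $1/(1024d^2)$.

The map $\theta\mapsto\theta'$ preserves volume, and the two families are disjoint and have volume $d$. They lie in a fixed box, on which the prior density is at least some $\pi_0>0$. Therefore
$$\mathbb P\big(R_T\ge1/(1024d^2)\big)\ge\tfrac34\pi_0d.$$
For $\delta\le\pi_0/16$, take $d=\max\{T^{-\alpha/2}/8,\ 2\delta/\pi_0\}$. ∎

**Nominated points.** Suppose $\mathcal C_{\rm lo}\ne\emptyset$ and $d=T^{-1/2}/8$. The laws of the entire histories under $\theta$ and $\theta'$ are then within total variation $1/4$. Apply the same argument to the event that $a$ is nominated at least $T/2$ times. The regret at nominated points is at least $T/2$ with probability $\Omega(T^{-1/2})$.

### B.5 Proof of Proposition 4.5

Assume (3.1), and put $d=(\Gamma/T)^{1/3}$. Consider a round before stopping with $\bar r_t<\rho$. The nominated point has regret below $\rho$, so it is $a^*$. The evaluated point has the same $x$ and satisfies $g<\rho$, so it is also $a^*$.

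Every round with positive regret before stopping thus has $\bar r_t\ge\max\{\rho,d\}$. There are at most $\Gamma/\max\{\rho,d\}^2$ such rounds, each costing at most $M$.

After stopping, each round costs at most $d\,\mathbf 1\{\rho\le d\}$. Since $Td=\Gamma/d^2$ and $M\ge1$, the total is at most $2M\Gamma/\max\{\rho,d\}^2$. ∎

### B.6 Proof of Theorem 4.6

Theorem 4.4 with $\delta=c_0T^{-1/2}$ gives $\mathbb ER_T\ge c_0^2\sqrt T$.

For the upper bound, take $n=1,2,4,\dots$ and sample until every coordinate has $n$ observations. Commit to the empirical solution once every empirical contrast exceeds $2d_n$ in absolute value, where $d_n=\sqrt{8\log(eT/n)/n}$. Only values $n\le T$ occur. Let $\zeta_n$ be the largest absolute error of the sample means. It is independent of $\theta$, and $\mathbb E\zeta_n^2\le C/n$.

Continuing from $n$ to $2n$ requires $\rho\le2d_n+2\zeta_n$. By Lemma 3.1, its expected cost is $O(\sqrt{n\log(eT/n)})$.

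A wrong commitment at $n$ requires both $\zeta_n>d_n$ and $\rho\le2\zeta_n$. By Lemma 3.1 and the Cauchy–Schwarz inequality, its expected cost is at most
$$CT\,\mathbb E[\zeta_n\mathbf 1\{\zeta_n>d_n\}]\le CTn^{-1/2}(n/T)^2.$$
Each of these two costs sums to $O(\sqrt T)$ over powers of two up to $T$.

For the last assertion, commit after a fixed number $n$ of observations per coordinate. The probability of error is at most $\mathbb P(\rho\le2\zeta_n)\le C/\sqrt n$. Take $n=\lceil C^2\delta^{-2}\rceil$. ∎

### B.7 Proofs for Section 5

**Proposition 5.1, part 1.** Let $\phi$ be the standard normal density and $k=|\mathcal Z|$. Here $p_a(0)=\phi(f(b_a))$. Since $\mathbb E[Y\mathbf 1\{Y>y\}]=\phi(y)$, symmetry gives $k\,\mathbb Ep_a(0)=\mathbb E\max_{i\le k}Y_i$.

Let $V$ be the largest value of $F$ among the responses to the other $n-1$ leader actions. Then
$$\Delta_a=\mathbf 1\{F(a)\ge V\}\,(V-F(b_a))_+.$$
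Its conditional law given $f$ does not depend on $f$. By symmetry, $n\,\mathbb E\Delta_a^{2/3}=\mathbb E(Y_{(2)}-Y)_+^{2/3}$. Summing over the $nk$ points proves the formula. Its order follows from $Y_{(2)}/\sqrt{2\log n}\to1$ in mean. ∎

**Proposition 5.1, part 2.** The process $D(x)=f(x,1)-f(x,0)$ is a centered stationary squared exponential GP, independent of $F$. Let $p_0>0$ be the density of $D(x)$ at zero. By Bayes' rule, the term of $\Lambda$ for $a=(x,z)$ equals
$$p_0\,\mathbb E\big[\Delta_a^{2/3}\mid D(x)=0\big].$$
Since $\Delta_a\le2\sup_{[0,1]^2}|F|$, we get $\Lambda=O(n)$.

For the lower bound, take $a=(x,1)$ with $x<1$. Suppose that, on $[0,1]$, the function $F(\cdot,1)$ is strictly decreasing and $\min F(\cdot,1)>1+\max F(\cdot,0)$. Suppose also that $D$ is strictly increasing, with $D(x)=0$. Making $\epsilon_a$ positive then gives the solution $(x+1/n,1)$. Thus $a$ is a decoy and $\Delta_a\ge1$.

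A squared exponential GP has full support in $C^1$ on a compact box, because its reproducing kernel Hilbert space is dense there. The event for $F$ therefore has positive probability.

By stationarity, the event for $D$ has conditional probability at least $\mathbb P(D'>0\text{ on }[-1,1]\mid D(0)=0)$. This is positive: the conditioned process is the image of $D$ under a continuous linear map that fixes the function $x\mapsto x$. Neither probability bound depends on $x$ or $n$, so $\Lambda=\Omega(n)$. ∎

**Proposition 5.2.** Fix distinct $a,b$ with the same $x$. With prior probability $\Omega(T^{-1/2})$,
$$\|\theta\|_\infty\le\tfrac12,\qquad F(a)\ge\tfrac14+\max_{a'\ne a}F(a'),\qquad0<f(a)-f(b)\le T^{-1/2}.$$
Then $a=a^*$, and every other point has regret at least $1/4$.

Require also that, for every coordinate and every $n$, the sum of the first $n$ noise values is at most $\frac12\sqrt{(n+1)(1+\log(n+1))}$ in absolute value. This event is independent of $\theta$ and does not depend on $T$. It has positive probability, by the law of the iterated logarithm and Šidák's inequality.

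After $n$ observations, the posterior mean is their sum divided by $n+1$, and the posterior variance is $1/(n+1)$. Since $\beta_t\ge4(1+\log t)$, every posterior mean is within $\frac12\beta_t^{1/2}$ standard deviations of the truth. In particular, (3.1) holds, and points other than $a$ are nominated at most $16\Gamma=o(T)$ times.

Let $n_1,n_2,n_3$ count the queries of $F(a),f(a),f(b)$. The scoring rule queries $F(a)$ only when $n_1\le n_2$. If $n_2+1\ge25(n_3+1)$, the upper bound on $f(b)$ exceeds that on $f(a)$ by at least
$$\big(\tfrac52-\tfrac32\big)\beta_t^{1/2}(n_2+1)^{-1/2}-T^{-1/2}>0.$$
A query of $f$ nominated at $a$ is then reassigned to $b$. At the horizon, therefore,
$$n_1\le n_2+1,\qquad n_2\le25(n_3+1)+16\Gamma,\qquad n_1+n_2+n_3\ge T-16\Gamma.$$
It follows that $n_3\ge T/51-o(T)$. The regret is thus $\Omega(T)$ on an event of probability $\Omega(T^{-1/2})$. ∎
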